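\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title[Split equality fixed-point problem]
{A Short Convergence Proof for the Split Equality Fixed-Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mohammed and Kilicman proposed a two-step algorithm for the split equality
fixed-point problem with Lipschitz quasi-pseudocontractive mappings in Hilbert
spaces. They stated two convergence theorems for it, one with and one without
prior knowledge of the operator norms. We prove both by one short,
self-contained argument. Rather than show that the residual tends to zero along
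the whole sequence, we compare an iterate with the first subsequent iterate
whose residual is small. This avoids the gaps in the original proofs, needs no
square summability of the step sizes, and also covers small constant steps.
\end{abstract}
\maketitle

\section{Introduction}

Throughout, $H$, $H_1$, $H_2$ and $H_3$ are real Hilbert spaces, and
$D_j:H_j\to H_3$, $j=1,2$, are bounded linear operators. We write
$\rightharpoonup$ for weak convergence, $\to$ for strong convergence, and
$\Fix(T)$ for the set of fixed points of a mapping $T:H\to H$. The mapping $T$
is \emph{quasi-pseudocontractive} if $\Fix(T)\neq\emptyset$ and
$\|Tz-q\|^2\le\|z-q\|^2+\|z-Tz\|^2$ for all $z\in H$ and $q\in\Fix(T)$. After
expanding the left-hand side, this inequality reads
\begin{equation}\label{qpc}
\langle z-Tz,\,z-q\rangle\ge0,\qquad z\in H,\ q\in\Fix(T).
\end{equation}
Quasi-nonexpansive and demicontractive mappings belong to this class.

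Given closed convex sets $K_j\subseteq H_j$, with $H_3=H_2$, the split
feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for $x\in K_1$
with $D_1x\in K_2$. It is a special case of the split equality fixed-point
problem (SEFPP), studied by Moudafi and Al-Shemas \cite{MA}: for mappings
$T_j:H_j\to H_j$,
\begin{equation}\label{sefpp}
\text{find } x\in\Fix(T_1)\text{ and } y\in\Fix(T_2)\text{ with } D_1x=D_2y .
\end{equation}
Chang, Wang and Qin \cite{CWQ} treated \eqref{sefpp} for
quasi-pseudocontractive mappings, with step sizes that depend on $\|D_1\|$ and
$\|D_2\|$. Step sizes free of operator norms were used for split problems by
Che and Li \cite{CL}, by Wang and Xu \cite{WX} and, in the
quasi-pseudocontractive case, by Chang, Yao, Wen and Zhao \cite{CYWZ}.

Mohammed and Kilicman \cite{MK} then introduced algorithm \eqref{alg} below. In
it, a step of size $\tau_n\to0$ is followed by a fixed-point step whose size
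$\alpha_n$ stays away from zero. Their main results
\cite[Theorems 3.1 and 3.2]{MK} assert weak convergence to a solution, and
strong convergence for semi-compact mappings. Both proofs set out to show that
$\|D_1x_n-D_2y_n\|\to0$, and both have a gap there. In the numbering of the
arXiv version, the first passes from (3.9) to (3.10) by dividing by $\tau_n$,
which tends to zero. The second estimates the change of the residual from one
iterate to the next by means of (3.31), which overlooks the fixed-point step;
see Example \ref{ex2}. We know of no other proof of these theorems.

The difficulty is that the usual descent estimate gives only
$\liminf\|D_1x_n-D_2y_n\|=0$. This produces one weak cluster point that is a
solution, whereas Opial's argument \cite{O,AB} needs all of them to be
solutions. (Compare \cite[Theorem 4.2]{Ii}, where a related method with
diminishing steps is shown to have a subsequence converging weakly to a
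solution.) We write the descent estimate at every fixed point, whether or not it
is a solution. The estimate can then be applied at an arbitrary weak cluster
point, up to the first time that the residual is small. The change of the
residual is never estimated, no lemma on recursive inequalities is needed, and
the two theorems need no separate treatment.

The tools themselves are classical. Passing to a product space is standard for
\eqref{sefpp}. Lemma \ref{lem} is a form of Ishikawa's estimate \cite{Is},
which was used for split problems in \cite{YLY,CWQ}. Comparison with a first
later index is familiar from random products of contractions \cite{AA,DR}.
Summing over a run of large residuals is familiar from gradient methods with
diminishing steps \cite{BT}. Our contribution is the way these are combined in
Step 2 of the proof of Theorem \ref{T1}.

Section 2 proves the only lemma that we need, and Section 3 proves the main
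results. Sections 4 and 5 contain applications and two examples.

\section{Preliminaries}

\begin{definition}
Let $T:H\to H$. The mapping $I-T$ is \emph{demiclosed at zero} if
$z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$. The mapping $T$ is
\emph{semi-compact} if every bounded sequence with $z_n-Tz_n\to0$ has a
strongly convergent subsequence.
\end{definition}

\begin{lemma}\label{lem}
Let $T:H\to H$ be quasi-pseudocontractive and $L$-Lipschitz, let
$0<\eta\le\zeta<1/(1+\sqrt{1+L^2})$, and put
$Rz=\eta\big(z-T((1-\zeta)z+\zeta Tz)\big)$. Then
$c:=\eta\zeta(1-2\zeta-L^2\zeta^2)$ is positive, and
\begin{equation}\label{R}
2\langle Rz,\,z-q\rangle\ge\|Rz\|^2+c\|z-Tz\|^2,\qquad z\in H,\ q\in\Fix(T).
\end{equation}
\end{lemma}

\begin{proof}
Squaring $1-\zeta>\zeta\sqrt{1+L^2}$ gives $c>0$. Put $e=z-Tz$, $s=z-\zeta e$
and $b=z-Ts$, so that $Rz=\eta b$ and $s-Ts=b-\zeta e$. By \eqref{qpc}, first
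at $z$ and then at $s$,
\[
\langle b,z-q\rangle\ge\langle b-\zeta e,z-q\rangle
\ge\langle b-\zeta e,z-s\rangle=\zeta\langle b,e\rangle-\zeta^2\|e\|^2 .
\]
Squaring $\|b-e\|=\|Tz-Ts\|\le L\zeta\|e\|$ gives
$2\langle b,e\rangle\ge\|b\|^2+(1-L^2\zeta^2)\|e\|^2$. Hence
$2\eta\langle b,z-q\rangle\ge\eta\zeta\|b\|^2+c\|e\|^2$, and
$\eta\zeta\ge\eta^2$.
\end{proof}

\section{Main Results}

\subsection{SEFPP With Prior Knowledge of Operator Norms}
Let $\Gamma\subseteq H_1\times H_2$ be the set of solutions of \eqref{sefpp}.
The assumptions are as follows.

\begin{enumerate}
\item[(A1)] $T_j:H_j\to H_j$, $j=1,2$, are quasi-pseudocontractive and
$L$-Lipschitz.
\item[(A2)] $D_j:H_j\to H_3$, $j=1,2$, are bounded and linear, and
$L_j:=\|D_j\|^2$.
\item[(A3)] $I-T_1$ and $I-T_2$ are demiclosed at zero.
\item[(A4)] $0<\eta<\zeta<1/(1+\sqrt{1+L^2})$, and
\begin{align*}
U&=(1-\eta)I+\eta T_1((1-\zeta)I+\zeta T_1),\\
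V&=(1-\eta)I+\eta T_2((1-\zeta)I+\zeta T_2).
\end{align*}
\item[(A5)] \textbf{Algorithm:} starting from any
$(x_0,y_0)\in H_1\times H_2$, set
\begin{equation}\label{alg}
\left\{\begin{aligned}
v_n&=(1-\tau_n)x_n+\tau_nUx_n+\tau_nD_1^*(D_2y_n-D_1x_n),\\
w_n&=(1-\tau_n)y_n+\tau_nVy_n+\tau_nD_2^*(D_1x_n-D_2y_n),\\
x_{n+1}&=(1-\alpha_n)v_n+\alpha_nUv_n,\\
y_{n+1}&=(1-\alpha_n)w_n+\alpha_nVw_n,
\end{aligned}\right.
\end{equation}
where $0<a\le\alpha_n\le1$, $\tau_n>0$ and $\sum_n\tau_n=\infty$.
\end{enumerate}

\begin{theorem}\label{T1}
Assume {\rm(A1)--(A5)}, $\Gamma\ne\emptyset$, and
\begin{equation}\label{step}
\limsup_{n\to\infty}\tau_n<\frac{2}{2+L_1+L_2}.
\end{equation}
Then $(x_n,y_n)$ converges weakly to a point of $\Gamma$. If $T_1$ and $T_2$
are semi-compact, the convergence is strong.
\end{theorem}

\begin{proof}
On $H=H_1\times H_2$ put $T(x,y)=(T_1x,T_2y)$ and $D(x,y)=D_1x-D_2y$. Then $T$
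is quasi-pseudocontractive and $L$-Lipschitz, $\|D\|^2\le L_1+L_2$, and
$\Gamma=\Fix(T)\cap\ker D$. With $z_n=(x_n,y_n)$, $u_n=(v_n,w_n)$ and $R$ as in
Lemma \ref{lem}, the algorithm is
\[
u_n=z_n-\tau_n(Rz_n+D^*Dz_n),\qquad z_{n+1}=u_n-\alpha_nRu_n .
\]
Define the residual $g_n=(\|Rz_n\|^2+2\|Dz_n\|^2)^{1/2}$. By \eqref{step},
after discarding finitely many terms we have
$\tau_n(1+\frac12\|D\|^2)\le1-\delta$ for all $n$ and some $\delta>0$. The
Cauchy--Schwarz inequality then gives
\begin{equation}\label{move}
\|u_n-z_n\|^2\le\tau_n^2\big(\|Rz_n\|+\|D\|\,\|Dz_n\|\big)^2
\le(1-\delta)\tau_ng_n^2 .
\end{equation}

\smallskip\noindent\emph{Step 1: every weak cluster point is a fixed point.}
Let $q\in\Fix(T)$. Expanding the squares and using \eqref{R} and
$a\le\alpha_n\le1$, we get
\begin{align*}
\|u_n-q\|^2&\le\|z_n-q\|^2-\tau_ng_n^2+2\tau_n\langle Dz_n,Dq\rangle
+\|u_n-z_n\|^2,\\
\|z_{n+1}-q\|^2&\le\|u_n-q\|^2-ac\|u_n-Tu_n\|^2 .
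\end{align*}
By \eqref{move} and $\|Dz_n\|\le g_n$, it follows that
\begin{equation}\label{key}
\|z_{n+1}-q\|^2+\delta\tau_ng_n^2+ac\|u_n-Tu_n\|^2
\le\|z_n-q\|^2+2\|Dq\|\,\tau_ng_n .
\end{equation}
For $q\in\Gamma$ the last term vanishes, so $\|z_n-q\|$ is nonincreasing and
hence convergent. In particular, $\{z_n\}$ is bounded. Summing \eqref{key} for
such a $q$ gives $\sum_n\tau_ng_n^2<\infty$ and $u_n-Tu_n\to0$, and then
$u_n-z_n\to0$ by \eqref{move}. By (A3), every weak cluster point of $\{z_n\}$
lies in $\Fix(T)$.

\smallskip\noindent\emph{Step 2: every weak cluster point is a solution.}
Let $z_{n_k}\rightharpoonup q$, where the subsequence is thinned so that
$\sum_{i\ge n_k}\tau_ig_i^2\le1/k^2$. Since $\sum_i\tau_i=\infty$, there is a
first index $m_k\ge n_k$ with $g_{m_k}\le1/k$. For $n_k\le i<m_k$ we have
$g_i\le kg_i^2$. As $q\in\Fix(T)$, we may sum \eqref{key} over these $i$ (there
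may be none) to obtain
\begin{equation}\label{drift}
\|z_{m_k}-q\|^2-\|z_{n_k}-q\|^2
\le2\|Dq\|\,k\sum_{i\ge n_k}\tau_ig_i^2\le\frac{2\|Dq\|}{k}.
\end{equation}
Along a subsequence of the indices $k$, the points $z_{m_k}$ converge weakly to
some $p$. Here $p\in\Fix(T)$ by Step 1, since $m_k\to\infty$, and $Dp=0$, since
$\|Dz_{m_k}\|\le1/k$. Thus $p\in\Gamma$. Let $k\to\infty$ along this
subsequence in the identity
\begin{equation}\label{id}
\begin{split}
2\langle z_{m_k}-z_{n_k},\,p-q\rangle
={}&\big(\|z_{m_k}-q\|^2-\|z_{n_k}-q\|^2\big)\\
&-\big(\|z_{m_k}-p\|^2-\|z_{n_k}-p\|^2\big).
\end{split}
\end{equation}
The left-hand side tends to $2\|p-q\|^2$. The first bracket has upper limit at
most $0$ by \eqref{drift}, and the second tends to $0$ because $\|z_n-p\|$
converges. Hence $q=p\in\Gamma$.

\smallskip\noindent\emph{Step 3: convergence.}
Take any two weakly convergent subsequences, $z_{n_k}\rightharpoonup q$ and
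$z_{m_k}\rightharpoonup p$. By Step 2, $p,q\in\Gamma$, so both brackets in
\eqref{id} tend to $0$, and $p=q$. The bounded sequence $\{z_n\}$ therefore
converges weakly to a point $p\in\Gamma$.

Finally, let $T_1$ and $T_2$ be semi-compact. Since $\{u_n\}$ is bounded and
$u_n-Tu_n\to0$, extracting once in each coordinate gives a strongly convergent
subsequence of $\{u_n\}$, and hence of $\{z_n\}$. Its limit is $p$. As
$\|z_n-p\|$ converges, $z_n\to p$.
\end{proof}

\subsection{SEFPP Without Prior Knowledge of Operator Norms}

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A5)}, $\Gamma\ne\emptyset$, and $\tau_n\to0$; the last
condition holds in particular if $\sum_n\tau_n^2<\infty$. Then $(x_n,y_n)$
converges weakly to a point of $\Gamma$. If $T_1$ and $T_2$ are semi-compact,
the convergence is strong.
\end{theorem}

\begin{proof}
Condition \eqref{step} holds whatever the values of $L_1$ and $L_2$.
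\end{proof}

\begin{remark}
Theorem \ref{T2} contains both main results of \cite{MK}. Besides
$\sum_n\tau_n=\infty$ and $0<a<\alpha_n<1$, Theorem 3.1 there assumes
$\tau_n\to0$ and $\tau_n<2/(L_1+L_2)$, while Theorem 3.2 there assumes
$\sum_n\tau_n^2<\infty$ and $\tau_n<1$.

We have corrected some misprints in the hypotheses of \cite{MK}. The operators
$D_j$ must have a common target space, $L_j$ is the norm of $D_j^*D_j$, and the
term $D_1y_n$ in their Theorem 3.2 stands for $D_2y_n$. Also, their (A1) names
only $T_1$ as $L$-Lipschitz. Their proof uses the same property of $T_2$, in
\cite[(3.13)]{MK}, and Example \ref{ex1} shows that both theorems are false
without it.
\end{remark}

\section{Applications}

A nonexpansive mapping with a fixed point satisfies (A1) with $L=1$. It also
satisfies (A3), by Browder's principle that $I-T$ is demiclosed for every
nonexpansive $T:H\to H$; see \cite{BC}. This yields the following applications,
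of the kind considered in \cite[Section 4]{MK}. The parameters are as in
Theorem \ref{T2}.

\subsection{Application to SFP}
Take $H_3=H_2$ and $D_2=I$, and let $T_j$ be the metric projection onto $K_j$.
If the SFP has a solution, then $x_n$ converges weakly to one.

\subsection{Application to the Split Convex Minimization Problem}
Let $f_j$ be a proper, lower semicontinuous, convex function on $H_j$, and let
$T_j$ be its proximity operator. Then $T_j$ is nonexpansive, and its fixed
points are the minimizers of $f_j$ \cite{BC}. If some pair $(x,y)$ of
minimizers satisfies $D_1x=D_2y$, then $(x_n,y_n)$ converges weakly to such a
pair.

\section{Numerical Examples}

In both examples $H_1=H_2=H_3=\mathbb R$, $L=1$, $\eta=\frac14$,
$\zeta=\frac13$ and $D_2=0$. In both, $\Gamma=\{(0,0)\}$ and the iterates can
be computed exactly.

\begin{example}\label{ex1}
Let $T_1=D_1=I$ and $T_2=-5I$. Then (A1)--(A4) hold, except that $T_2$ is not
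$L$-Lipschitz. We find $V=2I$, so $y_{n+1}=(1+\alpha_n)(1+\tau_n)y_n$. Thus
$|y_n|\to\infty$ whenever $y_0\neq0$, for all step sizes allowed by (A5).
\end{example}

\begin{example}\label{ex2}
Let $T_1=T_2=0$, $D_1=\frac14I$, $\alpha_n=\frac12$ and $x_0=1$. Then
\[
v_n=\big(1-\tfrac5{16}\tau_n\big)x_n,\qquad x_{n+1}=\tfrac78v_n .
\]
If all $\tau_n\in(0,1)$, then $0<x_{n+1}<v_n<x_n$. So the inequality
$\|x_{n+1}-x_n\|\le\|v_n-x_n\|$, asserted in \cite[(3.31)]{MK}, fails at every
step. If instead $\tau_n=16$ for all $n$, then $x_{n+1}=-\frac72x_n$, although
$2/(L_1+L_2)=32$. So the bound in \eqref{step} cannot be replaced by
$2/(L_1+L_2)$.
\end{example}

\section{Conclusion}

Both convergence theorems of \cite{MK} follow from the single estimate
\eqref{key}, applied first at a solution and then at a weak cluster point. The
step sizes $\tau_n$ need only be non-summable and satisfy \eqref{step}. The
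proof does not use, and does not decide, whether $\|D_1x_n-D_2y_n\|$ tends to
zero along the whole sequence when the mappings are not semi-compact.

\end{document}
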